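# A short convergence proof for distributed saddle-point subgradient algorithms with Laplacian averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Mateos-Núñez and Cortés that saddle-point subgradient dynamics with Laplacian averaging attain an evaluation error of order $1/\sqrt t$ over jointly connected, weight-balanced digraphs. The network enters through one inequality: a doubly stochastic step lowers the sum of the pairwise distances between the agents by at least the weighted length of the edges it uses. This inequality telescopes, and it replaces the estimates on products of stochastic matrices that underlie the original proof. The argument needs no additional hypothesis and yields a smaller constant. It also covers points that satisfy the saddle-point inequalities only under the agreement constraints.

## I. Introduction

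Min-max problems with agreement constraints model networks of agents that keep private copies of shared primal and dual variables. Mateos-Núñez and Cortés [1] solve such problems by combining projected subgradient steps with Laplacian averaging. Their main result, [1, Theorem IV.6], bounds the evaluation error of the running time-averages by an explicit multiple of $1/\sqrt t$. Our aim is to prove this result, constant included, by elementary means.

*Literature review.* Three lines of work are relevant: subgradient methods, convergence rates of averaging, and load balancing. Subgradient methods for saddle points go back to [2], and their time-averages are analyzed in [3]. We use two standard devices from this area: summation by parts for nonincreasing learning rates [4], and tracking the distance from the network state to a point of agreement, as in [5].

The difficult ingredient of the theorem is its dependence on the network. This is of order $N^2B/\tilde\delta$ for $N$ agents, connectivity period $B$, and averaging weights at least $\tilde\delta$. The classical argument based on positivity of matrix products [6] gives only a constant exponential in $NB$. The polynomial order is obtained in [7, Lemmas 1–5] by sorting the agents, recording the first time each cut is crossed, and bounding the resulting loss of variance. That estimate becomes a geometric bound on transition matrices in [8, Corollary 1]. The proof in [1] imports from [9] a disagreement estimate with the same geometric rate. For reversible systems, [10, Sec. 3.2] bounds the loss of variance using a spanning forest. The recent one-step Lyapunov analysis [11] takes contraction over a time window as a hypothesis.

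Our potential function, the sum of pairwise distances, comes from load balancing. Dinitz, Fineman, Gilbert, and Newport [12] use it for scalar loads averaged over matchings in graphs that are connected at every step. They compare its decrease with the largest load difference by following a path; see also [13, Lemmas 7 and 12]. These are the closest precedents we know for our treatment of the disagreement. The same quantity appears as the Gini index in [14], and a linear potential of the sorted states is telescoped in [10, Sec. 3.1].

*Statement of contributions.* We extend the potential argument of [12] to arbitrary doubly stochastic matrices, vector states, disturbances, and joint connectivity. The extension consists of summing one convexity inequality in two ways. It bounds the cumulative disagreement directly, without sorting, cuts, matrix products, or geometric series. The rest of the proof is also shorter than in [1]: it has no cross terms with projection residuals, no singular-value estimates, and no decomposition into epochs. We obtain the rate by comparing the time-averages with one another, so the saddle point serves only to identify the limit. The only results quoted are the textbook facts in Section II.

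## II. Preliminaries

This section fixes the notation and lists the facts used later.

### A. Notational conventions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, and $\mathcal P_S$ for the orthogonal projection onto a nonempty closed convex set $S$. The projection satisfies
$$\|\mathcal P_S(u)-q\|\le\|u-q\|\qquad\text{for all } q\in S, \tag{1}$$
and it acts factor by factor on a product of sets. A nonnegative matrix $P=(p_{ik})$ is doubly stochastic if its rows and columns sum to one. In that case $\sum_i\|\sum_kp_{ik}u^k\|^2\le\sum_k\|u^k\|^2$ by Jensen's inequality.

### B. Graph theory

Let $\mathcal G_t$, $t\ge1$, be weighted digraphs on $\{1,\dots,N\}$, with nonnegative adjacency matrices $\mathsf A_t$ and Laplacians $\mathsf L_t=\operatorname{diag}(\mathsf A_t\mathbf 1)-\mathsf A_t$. The sequence is

- *weight-balanced* if $\mathbf 1^\top\mathsf L_t=0$ for all $t$;
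- *$\delta$-nondegenerate*, for $\delta>0$, if every positive weight exceeds $\delta$;
- *$B$-jointly connected* if $\mathcal G_{kB}\cup\dots\cup\mathcal G_{(k+1)B-1}$ is strongly connected for every $k\ge1$.

We let $d_{\max}$ be the supremum of the out-degrees $(\mathsf A_t\mathbf 1)_i$ over $i$ and $t$.

### C. Convexity and saddle points

A point $(x^*,y^*)\in X\times Y$ is a saddle point of $\phi$ on $X\times Y$ if
$$\phi(x^*,y)\le\phi(x^*,y^*)\le\phi(x,y^*)\qquad\text{for all }(x,y)\in X\times Y.$$

A nonempty convex set $S\subseteq\mathbb R^n$ has nonempty relative interior $\operatorname{ri}S$. If $u\in S$, $q\in\operatorname{ri}S$, and $0<\theta\le1$, then $(1-\theta)u+\theta q\in\operatorname{ri}S$. A real-valued convex or concave function on $S$ is continuous on $\operatorname{ri}S$. See [15, Theorems 6.1, 6.2, and 10.1].

## III. Saddle-point problems under agreement constraints

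We recall the setting of [1]. Let $\mathcal W,\mathcal D,\mathcal M,\mathcal Z$ be nonempty closed convex subsets of Euclidean spaces, and write
$$x=(w,D^1,\dots,D^N)\in X:=\mathcal W\times\mathcal D^N,\qquad y=(\mu,z^1,\dots,z^N)\in Y:=\mathcal M\times\mathcal Z^N.$$
We abbreviate $\mathbf D=(D^1,\dots,D^N)$ and $\mathbf z=(z^1,\dots,z^N)$. The function $\phi:X\times Y\to\mathbb R$ is convex in $x$ and concave in $y$.

Let $\Pi$ replace each copy $D^i$ (or $z^i$) by the mean of the $N$ copies, leaving $w$ (or $\mu$) unchanged. This is the orthogonal projection onto the agreement subspace. By convexity, $\Pi X$ and $\Pi Y$ are the sets of points of $X$ and $Y$ whose copies agree. The problem is
$$\min_{x\in\Pi X}\ \max_{y\in\Pi Y}\ \phi(x,y).$$
We measure disagreement by the seminorms $d(x):=\|x-\Pi x\|$ and $d(y):=\|y-\Pi y\|$.

A *saddle point under agreement* is a saddle point of $\phi$ on $\Pi X\times\Pi Y$. In particular, every saddle point on $X\times Y$ whose copies agree is one.

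### A. Saddle-point dynamics with Laplacian averaging

Given a consensus stepsize $\sigma>0$, put $P_t:=I-\sigma\mathsf L_t$. Let $Q_t$ replace $D^i$ by $\sum_k(P_t)_{ik}D^k$ and leave $w$ unchanged, and let it act on $y$ in the same way. Starting from $(x_1,y_1)\in X\times Y$, the dynamics [1, (12)] reads
$$x_{t+1}=\mathcal P_X(Q_tx_t-\eta_tg_t),\qquad y_{t+1}=\mathcal P_Y(Q_ty_t+\eta_th_t). \tag{2}$$
Here $g_t=(g_{w,t},g_{D,t})$ is a subgradient of $\phi(\cdot,y_t)$ at $x_t$, and $h_t=(h_{\mu,t},h_{z,t})$ is a supergradient of $\phi(x_t,\cdot)$ at $y_t$. Hence
$$\phi(x_t,y)-\phi(x,y_t)\le g_t^\top(x_t-x)-h_t^\top(y_t-y)\qquad\text{for all }(x,y)\in X\times Y. \tag{3}$$
The running time-averages are
$$\bar x_t:=\frac1t\sum_{s=1}^tx_s,\qquad\bar y_t:=\frac1t\sum_{s=1}^ty_s.$$
In [1] they carry the index $t+1$.

**Remark III.1 (Joint subgradients):** The subgradients are displayed block by block in [1], but the proof of [1, Lemma IV.1] uses them jointly, as we do. This reading is necessary. For $N=1$ and $\phi=2|w-D|+w+D$ on $[-1,1]^2$, zero is a subgradient in each variable separately at the origin, which is not a minimizer. •

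### B. Standing assumptions

The following hypotheses, all made in [1, Theorem IV.6], are in force throughout Section IV.

**Assumption III.2 (Network and consensus stepsize):** The digraphs are weight-balanced, $\delta$-nondegenerate, and $B$-jointly connected. For some $\tilde\delta\in(0,1)$,
$$\tilde\delta/\delta\le\sigma\le(1-\tilde\delta)/d_{\max}.$$

It follows that $P_t$ is doubly stochastic. Its diagonal entries and its entries on the edges of $\mathcal G_t$ are at least $\tilde\delta$, and its other entries vanish. Also, $Q_t$ has norm at most one and fixes the agreement subspace pointwise.

**Assumption III.3 (Bounded estimates and subgradients):** For all $t$, the norms of $w_t,\mathbf D_t,\mu_t,\mathbf z_t$ are at most $B_w,B_D,B_\mu,B_z$, respectively. The norms of $g_{w,t},g_{D,t},h_{\mu,t},h_{z,t}$ are at most $H_w,H_D,H_\mu,H_z$, respectively.

We set
$$R^2:=B_w^2+B_D^2+B_\mu^2+B_z^2,\qquad H^2:=H_w^2+H_D^2+H_\mu^2+H_z^2.$$

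**Assumption III.4 (Doubling Trick learning rates):** $\eta_t=2^{-m/2}$ for $2^m\le t<2^{m+1}$, $m=0,1,2,\dots$

Then $1/\sqrt t\le\eta_t\le\sqrt{2/t}$. We use only the following consequences:
$$\eta_{t+1}\le\eta_t,\qquad\frac1{\eta_t}\le\sqrt t,\qquad\sum_{s=1}^t\eta_s\le3\sqrt t. \tag{4}$$

## IV. Convergence analysis

The proof has three parts. Section IV-A bounds the evaluation error against an arbitrary point in terms of the disagreement. Section IV-B bounds the cumulative disagreement. Section IV-C deduces that the values $\phi(\bar x_t,\bar y_t)$ form a Cauchy sequence with the desired rate, and identifies their limit.

### A. Evaluation error in terms of the disagreement

Define $\Delta(x,y):=H_D\,d(x)+H_z\,d(y)$. The next result is the usual subgradient estimate, centered at a point of agreement.

**Lemma IV.1 (Evaluation error against an arbitrary point):** *For all $t\ge1$ and $(x,y)\in X\times Y$,*
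$$\phi(\bar x_t,y)-\phi(x,\bar y_t)\le\frac{R^2+\|x\|^2+\|y\|^2+\frac32H^2}{\sqrt t}+\Delta(x,y)+\frac2t\sum_{s=1}^t\Delta(x_s,y_s). \tag{5}$$

*Proof.* Since $\Pi x\in X$ and $\|Q_sx_s-\Pi x\|\le\|x_s-\Pi x\|$, property (1) gives
$$\|x_{s+1}-\Pi x\|^2\le\|x_s-\Pi x\|^2-2\eta_s\,g_s^\top(Q_sx_s-\Pi x)+\eta_s^2\|g_s\|^2.$$
The vector
$$(x_s-x)-(Q_sx_s-\Pi x)=(I-Q_s)(x_s-\Pi x_s)-(x-\Pi x)$$
has zero $w$-component and norm at most $2d(x_s)+d(x)$. Therefore
$$g_s^\top(x_s-x)\le g_s^\top(Q_sx_s-\Pi x)+H_D\big(2d(x_s)+d(x)\big).$$
The same estimates hold for $y$, with $-h_s$ and $H_z$ in place of $g_s$ and $H_D$. Put $\rho_s:=\|x_s-\Pi x\|^2+\|y_s-\Pi y\|^2$. Then (3) yields
$$\phi(x_s,y)-\phi(x,y_s)\le\frac{\rho_s-\rho_{s+1}}{2\eta_s}+\frac{\eta_sH^2}2+\Delta(x,y)+2\Delta(x_s,y_s). \tag{6}$$
By summation by parts and (4),
$$\sum_{s=1}^t\frac{\rho_s-\rho_{s+1}}{2\eta_s}\le\frac{\max_{s\le t}\rho_s}{2\eta_t}\le\big(R^2+\|x\|^2+\|y\|^2\big)\sqrt t.$$
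Now average (6) over $s\le t$, use (4) for $\sum_s\eta_s$, and apply Jensen's inequality on the left. ∎

### B. Bounding the cumulative disagreement

For a tuple of vectors $u=(u^1,\dots,u^N)$, let
$$V(u):=\sum_{i=1}^N\sum_{j=1}^N\|u^i-u^j\|.$$
The terms with $i=j$ vanish, so they need not be estimated. Leaving them out is what produces the decrease in the next lemma.

**Lemma IV.2 (Decrease of the sum of pairwise distances):** *Let $P=(p_{ik})$ be doubly stochastic, let $u$ and $v$ be $N$-tuples of vectors, and put $e_i:=\|v^i-\sum_kp_{ik}u^k\|$. Then*
$$\sum_{i,k}p_{ik}\|v^i-u^k\|\le V(u)-V(v)+2N\sum_ie_i.$$

*Proof.* For any vector $q$, convexity of the norm gives
$$\|v^i-q\|\le e_i+\sum_kp_{ik}\|u^k-q\|.$$
Take $q=v^j$ and sum over the pairs $(i,j)$ with $i\ne j$. Since $\sum_{i\ne j}p_{ik}=1-p_{jk}$,
$$V(v)\le N\sum_ie_i+\sum_{j,k}(1-p_{jk})\|v^j-u^k\|.$$
Next take $q=u^j$ and sum over all pairs $(i,j)$. Since $\sum_ip_{ik}=1$,
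$$\sum_{i,j}\|v^i-u^j\|\le N\sum_ie_i+V(u).$$
Adding the last two inequalities proves the claim. ∎

The left side in Lemma IV.2 is a weighted sum of edge lengths between two consecutive times. Joint connectivity links these edges into paths between any two agents.

**Proposition IV.3 (Cumulative disagreement over jointly connected digraphs):** *Let $\kappa:=4N^2B/\tilde\delta$. For all $t\ge1$,*
$$d(\bar x_t)\le\frac1t\sum_{s=1}^td(x_s)\le\frac{\kappa(B_D+3H_D)}{\sqrt t}. \tag{7}$$
*The same holds for $y$, with $B_z$ and $H_z$.*

*Proof.* The first inequality holds because $d$ is a seminorm. For the second, apply Lemma IV.2 with $P=P_\tau$, $u=\mathbf D_\tau$, and $v=\mathbf D_{\tau+1}$. Since $\sum_k(P_\tau)_{ik}D^k_\tau\in\mathcal D$, property (1) gives $e_i\le\eta_\tau\|g^i_{D,\tau}\|$, and so $\sum_ie_i\le\sqrt N\,H_D\eta_\tau$. With $V_\tau:=V(\mathbf D_\tau)$, we obtain
$$\sum_{i,k}(P_\tau)_{ik}\|D^i_{\tau+1}-D^k_\tau\|\le V_\tau-V_{\tau+1}+2N^{3/2}H_D\eta_\tau. \tag{8}$$

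Fix $s\ge1$. Form an undirected graph on the pairs $(i,\tau)$ with $s\le\tau\le s+2B$: whenever $(P_\tau)_{ik}>0$, join $(k,\tau)$ to $(i,\tau+1)$ by an edge of length $\|D^i_{\tau+1}-D^k_\tau\|$. This graph is connected. Indeed, the positive diagonals link all the vertices of each agent, and $\{s,\dots,s+2B-1\}$ contains a block $\{mB,\dots,(m+1)B-1\}$, $m\ge1$, whose digraphs together connect the agents.

By the triangle inequality along a simple path, $\|D^i_s-D^1_s\|$ is at most the total length of the edges. Each edge appears in (8) with weight at least $\tilde\delta$. Summing (8) over $s\le\tau<s+2B$ and using $\eta_\tau\le\eta_s$ thus gives
$$\frac{\tilde\delta}{\sqrt N}\,d(x_s)\le\tilde\delta\max_i\|D^i_s-D^1_s\|\le V_s-V_{s+2B}+4BN^{3/2}H_D\eta_s.$$
The first inequality here compares $\mathbf D_s$ with the point of agreement $(D^1_s,\dots,D^1_s)$.

Finally, sum over $s\le t$. The differences telescope to $\sum_{s=1}^{2B}(V_s-V_{t+s})$, and $0\le V_\tau\le2N\sum_i\|D^i_\tau\|\le2N^{3/2}B_D$. Hence
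$$\sum_{s=1}^td(x_s)\le\kappa\Big(B_D+H_D\sum_{s=1}^t\eta_s\Big),$$
and (7) follows from (4). The proof for $y$ is identical. ∎

### C. Convergence of the saddle-point dynamics

To state the theorem in its original form, we recall the constants of [1]. With $\overline\Lambda$ an upper bound on the singular values of all the $\mathsf L_t$, they are
$$C_u:=\frac{32/9}{1-\big(1-\tilde\delta/(4N^2)\big)^{1/B}},$$
$$\alpha_{w,D}:=\frac{\sqrt2}{\sqrt2-1}\Big[4(B_w^2+B_D^2)+6(H_w^2+H_D^2)+(3+\sigma\overline\Lambda)\,C_uH_D(B_D+2H_D)\Big],$$
and the analogous $\alpha_{\mu,z}$. Our constants are
$$b:=\kappa\big[H_D(B_D+3H_D)+H_z(B_z+3H_z)\big],\qquad C:=4R^2+3H^2+6b.$$
A term-by-term comparison, given in the Appendix, shows that
$$C\le\tfrac13(\alpha_{w,D}+\alpha_{\mu,z}). \tag{9}$$

**Theorem IV.4 (Convergence of the saddle-point dynamics with Laplacian averaging):** *Let the sequence generated by (2) satisfy Assumptions III.2–III.4, and let $(x^*,y^*)$ be any saddle point under agreement. Then*
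$$\big|\phi(\bar x_t,\bar y_t)-\phi(x^*,y^*)\big|\le\frac C{\sqrt t}\qquad\text{for all }t\ge1. \tag{10}$$
*In particular, by (9), the conclusion of [1, Theorem IV.6] holds: for all $t\ge2$,*
$$\big|\phi(\bar x_{t-1},\bar y_{t-1})-\phi(x^*,y^*)\big|\le\frac{\alpha_{w,D}+\alpha_{\mu,z}}{2\sqrt{t-1}}.$$

*Proof.* Write $\phi_t:=\phi(\bar x_t,\bar y_t)$ and $\phi^*:=\phi(x^*,y^*)$. By Proposition IV.3, the last term of (5) is at most $2b/\sqrt t$.

*Step (i): the rate.* Let $t,k\ge n\ge1$ and take $(x,y)=(\bar x_k,\bar y_t)$. Then $\|x\|^2+\|y\|^2\le R^2$, and $\Delta(x,y)\le b/\sqrt n$ by (7). Applying (5) to this point, first at time $t$ and then at time $k$, gives
$$\phi_t-\phi(\bar x_k,\bar y_t)\le\frac C{2\sqrt n},\qquad\phi(\bar x_k,\bar y_t)-\phi_k\le\frac C{2\sqrt n}.$$
Adding these, and then exchanging $t$ and $k$, shows that $|\phi_t-\phi_k|\le C/\sqrt n$. So $\phi_t$ has a limit $\phi_\infty$. Taking $n=t$ and $k\to\infty$ gives $|\phi_t-\phi_\infty|\le C/\sqrt t$.

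*Step (ii): the limit.* Let $f:=\phi(x^*,\cdot)$. Applying (5) to $(x^*,\bar y_t)$ and using (7), we get
$$\phi_\infty\le\liminf_{t\to\infty}f(\bar y_t).$$
For a saddle point on all of $X\times Y$, this already gives $\phi_\infty\le\phi^*$.

In general we know only that $f\le\phi^*$ on $\Pi Y$. Pass to a subsequence along which $\bar y_t\to y^\infty$; then $y^\infty\in\Pi Y$ by (7). Choose $y^0=(\mu^0,z^0,\dots,z^0)$ with $\mu^0\in\operatorname{ri}\mathcal M$ and $z^0\in\operatorname{ri}\mathcal Z$, so that $y^0\in\Pi Y\cap\operatorname{ri}Y$. For $0<\theta<1$, concavity and continuity on $\operatorname{ri}Y$ give
$$(1-\theta)f(\bar y_t)+\theta f(y^0)\le f\big((1-\theta)\bar y_t+\theta y^0\big)\longrightarrow f\big((1-\theta)y^\infty+\theta y^0\big)\le\phi^*.$$
Thus $(1-\theta)\phi_\infty+\theta f(y^0)\le\phi^*$, and letting $\theta\to0$ gives $\phi_\infty\le\phi^*$.

Exchanging $x$ with $y$ and $\phi$ with $-\phi$ gives $\phi_\infty\ge\phi^*$. Together with step (i), this proves (10). ∎

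**Remark IV.5 (Location of the saddle point):** Assumption III.3 bounds the estimates but not the saddle point. The proof in [1] applies the bounds $B_w,B_D,B_\mu,B_z$ to the saddle point as well. Step (i) makes this unnecessary, so (10) holds for saddle points of any norm. •

## V. Application to distributed constrained convex optimization

The main application in [1] is the problem
$$\min_{w^i\in\mathcal W_i,\ D\in\mathcal D}\ \sum_{i=1}^Nf^i(w^i,D)\qquad\text{subject to}\qquad\sum_{i=1}^Nc^i(w^i,D)\le0.$$
The sets $\mathcal W_i$ and $\mathcal D$ are compact and convex. The functions $f^i$ and the $m$ components of each $c^i$ are convex, with subgradients bounded on $\mathcal W_i\times\mathcal D$. Let $\mathcal L(w,D,z):=\sum_i\big(f^i(w^i,D)+z^\top c^i(w^i,D)\big)$ be the Lagrangian, defined for $z\ge0$.

Take $\mathcal W=\prod_i\mathcal W_i$ and $\mathcal Z=\{z\in\mathbb R^m:z\ge0,\ \|z\|\le r\}$ with $r>0$. Omit the variable $\mu$, and set
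$$\phi(x,y)=\sum_{i=1}^N\big(f^i(w^i,D^i)+z^{i\top}c^i(w^i,D^i)\big).$$
With subgradients formed from those of $f^i$ and $c^i$, the dynamics (2) is the C-SP-SG algorithm of [1].

**Corollary V.1 (Convergence of the C-SP-SG algorithm):** *Let Assumptions III.2 and III.4 hold, and let $(w^*,D^*,z^*)$ be a saddle point of $\mathcal L$ with $\|z^*\|\le r$. Then Assumption III.3 holds and, for all $t\ge1$,*
$$\big|\phi(\bar x_t,\bar y_t)-\mathcal L(w^*,D^*,z^*)\big|\le C/\sqrt t.$$

*Proof.* The sets $X$ and $Y$ are compact, and the values and subgradients of $f^i$ and $c^i$ are bounded on $\mathcal W_i\times\mathcal D$. This gives Assumption III.3. On $\Pi X\times\Pi Y$, the function $\phi$ coincides with $\mathcal L$. Replicating $D^*$ and $z^*$ therefore gives a saddle point under agreement, and Theorem IV.4 applies. ∎

This corollary needs the general case of step (ii). For example, if $N=2$, $f^i=0$, $c^1=1$, and $c^2=-2$, then $\phi=z^1-2z^2$. Its only maximizer on $[0,r]^2$ is $(r,0)$, so no saddle point on $X\times Y$ has copies that agree.

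## VI. Conclusions and ideas for future work

We have derived the main theorem of [1], with a smaller constant, from one subgradient estimate and one inequality for the sum of pairwise distances. Only the cumulative disagreement is needed, so the pointwise geometric estimate in [1, Proposition IV.4] is neither used nor reproved. Lemma IV.2 holds in every norm, which suggests applying it to distributed mirror descent. Another question is whether a weighted version of $V$ can handle digraphs that are not weight-balanced.

## References

Numbered statements are cited from the arXiv version where one is listed.

[1] D. Mateos-Núñez and J. Cortés, "Distributed saddle-point subgradient algorithms with Laplacian averaging," *IEEE Transactions on Automatic Control*, vol. 62, no. 6, 2017. arXiv:1510.05169.

[2] K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

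[3] A. Nedić and A. Ozdaglar, "Subgradient methods for saddle-point problems," *Journal of Optimization Theory and Applications*, vol. 142, no. 1, pp. 205–228, 2009.

[4] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, pp. 922–938, 2010.

[6] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, no. 1, pp. 48–61, 2009.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, no. 11, 2009. arXiv:0711.4179.

[8] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "Distributed subgradient methods and quantization effects," in *IEEE Conference on Decision and Control*, 2008. arXiv:0803.1202.

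[9] D. Mateos-Núñez and J. Cortés, "Distributed online convex optimization over jointly connected digraphs," *IEEE Transactions on Network Science and Engineering*, vol. 1, no. 1, pp. 23–37, 2014.

[10] B. Chazelle and K. Karntikoon, "The $s$-energy and its applications," 2024. arXiv:2410.22341.

[11] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," 2026. arXiv:2608.16271.

[12] M. Dinitz, J. Fineman, S. Gilbert, and C. Newport, "Load balancing with bounded convergence in dynamic networks," in *IEEE INFOCOM*, 2017.

[13] S. Gilbert, U. Meir, A. Paz, and G. Schwartzman, "On the complexity of load balancing in dynamic networks," in *ACM Symposium on Parallelism in Algorithms and Architectures*, 2021. arXiv:2105.13194.

[14] F. Cao, "Explicit decay rate for the Gini index in the repeated averaging model," 2021. arXiv:2108.07904.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

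## Appendix

*Proof of (9).* Put $\varepsilon:=\tilde\delta/(4N^2)\le1/4$ and $\lambda:=(1-\varepsilon)^{1/B}$, so that $\kappa=B/\varepsilon$. Since $\lambda^j\ge1-\varepsilon\ge3/4$ for $0\le j\le B$,
$$\varepsilon=(1-\lambda)(1+\lambda+\dots+\lambda^{B-1})\ge\tfrac34B(1-\lambda).$$
Hence $C_u\ge\frac{32}9\cdot\frac34\,\kappa=\frac83\kappa$, and so $(3+\sigma\overline\Lambda)C_u\ge8\kappa$. Moreover, $\frac{\sqrt2}{\sqrt2-1}=2+\sqrt2>\frac{27}8$. Therefore
$$\begin{aligned}\tfrac13\alpha_{w,D}&\ge\tfrac98\big[4(B_w^2+B_D^2)+6(H_w^2+H_D^2)+8\kappa H_D(B_D+2H_D)\big]\\&\ge4(B_w^2+B_D^2)+3(H_w^2+H_D^2)+6\kappa H_D(B_D+3H_D).\end{aligned}$$
Adding the corresponding inequality for $\alpha_{\mu,z}$ gives (9). ∎
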